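# Spectral Bounds for Vector-Valued Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Rademacher complexity of vector-valued networks with one hidden layer of width $K$ and an arbitrary Lipschitz activation, as used in multi-task and multi-category learning. Under the hypotheses of Maurer and Pontil, we replace their factor $K\,\mathrm{tr}(\hat C)$ by a smaller functional of the spectrum of the empirical covariance. For data of fixed dimension $d\ge3$ the dependence on the width drops from $K^{1/2}$ to $K^{1/2-1/d}$, up to logarithms. The new bound is optimal up to constants for polynomially decaying spectra, and up to logarithms for all spectra.

## 1 Introduction

This paper concerns the statistical cost of a shared hidden layer. We study functions
$$x\in H\mapsto V\phi(Wx)\in\mathbb R^T,$$
where $H$ and $H'$ are Hilbert spaces, $W:H\to\mathbb R^K$ and $V:H'\to\mathbb R^T$ are norm-constrained linear maps, and $\phi:\mathbb R^K\to H'$ is a fixed Lipschitz map that may couple the hidden units. For $N=nT$ observations and a Frobenius constraint on $W$, Maurer and Pontil [13] bound the Rademacher complexity by
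$$O\left(\theta\sqrt{\frac{K\,\mathrm{tr}(\hat C)}{nT}}\right)+O\left(\theta\sqrt{\frac{\lambda_1}{n}}\right).\tag{1}$$
Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\hat C=\frac1N\sum_i x_i\otimes x_i$. The factor $\theta$ equals $1$ for $T$ tasks and $\sqrt T$ for $T$ categories. We ask for the best bound of this kind in terms of the covariance.

We make two contributions:

- We strengthen (1) without additional assumptions. For every fixed summable spectrum the first term improves by a factor that tends to infinity with $K/\ln N$. It also stays bounded as $K\to\infty$.
- We construct samples and activations that attain the new bound, for multi-task and multi-category learning alike. The loss is a constant for polynomially decaying spectra and at most logarithmic in general.

Our main result is that $K\,\mathrm{tr}(\hat C)$ in (1) can be replaced by
$$\Psi=\int_0^\infty\min\big\{N,\;K\ln D(r),\;\ln(eN)\,D(r)\big\}\,r\,dr,\qquad D(r)=\prod_j\max\Big\{1,\frac{\sqrt{\lambda_j}}{r}\Big\}.\tag{2}$$
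The middle entry alone integrates to $K\,\mathrm{tr}(\hat C)/4$, which recovers (1). The last entry is the essential new one. Roughly, $D(r)$ counts the inputs that can be distinguished at resolution $r$. The same activation is applied to all of them, so weights in excess of this number cannot be used to fit noise at that resolution.

Section 2 introduces the quantity to be bounded. Section 3.1 treats linear classes, Section 3.2 contains the main theorem, and Section 3.3 gives the lower bounds. All proofs are in the appendix.

### 1.1 Previous Work

The bound (1) rests on Maurer's chain rule [11]. That rule, its Bernoulli version [3] and the vector-contraction inequality [12] all charge for the full complexity of the linear hidden layer. They therefore produce the product $K\,\mathrm{tr}(\hat C)$. For coordinatewise activations and scalar outputs there are polynomial sample bounds free of the width [15, 16].

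General activations behave differently, as shown by Daniely and Granot [4]; see also [14]. For scalar outputs and inputs in the unit ball, Magen and Shamir [10] place the width-free sample complexity at accuracy $\varepsilon$ between $\exp(c/\varepsilon^2)$ and $\exp(c'\ln(1/\varepsilon)/\varepsilon^2)$. Our theorem closes this gap. One can also ignore the network and use the class of all Lipschitz functions, which gives the rate $N^{-1/d}$ in dimension $d\ge3$ [5, 9] and logarithmic rates for polynomially decaying spectra [7].

Several of our tools are borrowed. Smoothing followed by a negative Sobolev estimate comes from optimal matching [1], where Ledoux [6] used the Mehler kernel. Dyadic shells are used for unbounded data in [5]. The covering argument in Lemma A.2 is of the type outlined in [8, Remark 1]. Storing labels in the weights and reading them by a Lipschitz extension is the idea of [4, 10].

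## 2 Multi-Category and Multi-Task Complexities

We use the framework of [13].

**Definition 2.1.** Let $\mathbf x\in H^N$, let $I_1,\dots,I_T\subseteq\{1,\dots,N\}$, and let $\mathcal F$ be a class of maps $H\to\mathbb R^T$. With independent uniform signs $\epsilon_{ti}$, put
$$R_I(\mathcal F,\mathbf x)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\sum_{i\in I_t}\epsilon_{ti}f_t(x_i),\qquad\theta_I^2=\max_i|\{t:i\in I_t\}|,\qquad n=\frac NT.$$

### 2.1 The Two Settings

In one-vs-all multi-category learning every $I_t$ is $\{1,\dots,N\}$, and $\theta_{\rm mc}=\sqrt T$. In multi-task learning the $I_t$ partition the sample into sets of size $n$, and $\theta_{\rm mt}=1$. We write $R_\alpha$ with $\alpha\in\{\rm mc,mt\}$. For an $L$-Lipschitz loss, the dominant terms of the uniform risk bounds are $2\sqrt2LR_{\rm mc}$ and $2LR_{\rm mt}$ respectively [13, Section 2].

### 2.2 A Common Quantity

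For $Z\subseteq(H')^N$, with the norm $\|z\|^2=\sum_i\|z_i\|^2$, define
$$\mathcal R(Z)=\mathbb E\sup_{z\in Z}\sum_{t=1}^T\Big\|\sum_{i\in I_t}\epsilon_{ti}z_i\Big\|.$$
If $Z$ consists of the hidden representations of the sample and the rows of $V$ range over the unit ball, then $NR_I=\mathcal R(Z)$. Note that $\mathcal R(Z+Z')\le\mathcal R(Z)+\mathcal R(Z')$.

Expected suprema are understood as suprema over finite subsets. The symbols $\lesssim$ and $\asymp$ hide universal constants, and a subscript indicates any further dependence.

## 3 Specific Bounds

Let $\|W\|_{2,p}$ be the $\ell_p$-norm of the vector of row norms of $W$. Thus $\|\cdot\|_{2,2}$ is the Hilbert–Schmidt norm.

### 3.1 Linear Classes

If the representation is linear in some fixed features, its dimension costs nothing.

**Theorem 3.1.** Let $\psi_1,\dots,\psi_N$ be vectors in a Hilbert space. Suppose every $z\in Z$ satisfies $\|z\|\le\Delta$ and has the form $z_i=\Xi\psi_i$ for an operator with $\|\Xi\|_{2,2}\le1$. Then
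$$\mathcal R(Z)\lesssim\theta_I\Big(\sqrt{\textstyle\sum_i\|\psi_i\|^2}+\sqrt T\,\Delta\Big).$$

Taking orthogonal $\psi_i$ of length $\Delta$ shows that every set $Z$ in the ball of radius $\Delta$ satisfies
$$\mathcal R(Z)\lesssim\theta_I\Delta(\sqrt N+\sqrt T).\tag{3}$$

### 3.2 Composite Classes

Let $\phi$ be $L_\phi$-Lipschitz with $\phi(0)=0$, and let $\mathcal V=\{V:\|V\|_{2,\infty}\le a\}$. Put $\mathcal W_{2,p}=\{W:\|W\|_{2,p}\le b_p\}$. These are the hypotheses of [13, Theorem 3.3].

**Theorem 3.2.** There is a universal constant $c$ such that, for every sample and every $I$,
$$R_I(\mathcal V\phi(\mathcal W),\mathbf x)\le c\,L_\phi\,a\,b\,\theta_I\left(\sqrt{\frac{\Psi}{nT}}+\sqrt{\frac{\lambda_1}{n}}\right).$$
Here $\Psi$ is given by (2), and $b=\sqrt K\,b_\infty$, $b_2$ or $b_1$ for $\mathcal W=\mathcal W_{2,\infty}$, $\mathcal W_{2,2}$ or $\mathcal W_{2,1}$ respectively.

From now on $\ell=\ln(eN)$. We list some consequences.

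1. Since $\int_0^\sigma\ln(\sigma/r)\,r\,dr=\sigma^2/4$, we have $\Psi\le K\,\mathrm{tr}(\hat C)/4$. The theorem thus contains the bounds of [13] for $\mathcal W_{2,\infty}$ and $\mathcal W_{2,2}$. For $\mathcal W_{2,1}$ it complements their bound: one may use the smaller of $\Psi$ and $\mathrm{tr}(\hat C)+\lambda_1\ln K$.

2. If the eigenvalues are dominated by a fixed summable sequence, then $\Psi=o(K)$ as $K/\ell\to\infty$. This follows by dominated convergence from $\Psi/K\le\int\min\{\ln D,\ell D/K\}\,r\,dr$.

3. In fixed dimension $d\ge3$ the first term has order $K^{1/2-1/d}/\sqrt N$, up to logarithms. For $d=3$, $T=1$ and $K=N^{1/3}$, both (1) and the bound for all Lipschitz functions give $N^{-1/3}$. Theorem 3.2 gives $N^{-4/9}$, up to logarithms.

4. We have $\ln D(r)\le\mathrm{tr}(\hat C)/(2er^2)$. Splitting (2) at $r^2=\mathrm{tr}(\hat C)/\ell$ gives, for every $K$,
$$\Psi\le N\,\mathrm{tr}(\hat C)/\ell+\ell\,(eN)^{1/(2e)}\lambda_1\lesssim N\,\mathrm{tr}(\hat C)/\ell.$$
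For $T=a=1$ and inputs in the unit ball, $\exp(O(L_\phi^2b^2/\varepsilon^2))$ examples therefore make the complexity at most $\varepsilon$. This removes the logarithm from the exponent in [10, Corollary 1] and matches the lower bound in [10, Theorem 1].

*Idea of proof.* Adding Gaussian noise of standard deviation $r$ to each input coordinate changes $\phi(Wx)$ by at most $L_\phi r\|W\|_{2,2}$ on average. The smoothed map is a Hilbert–Schmidt linear function of Hermite features that do not depend on $W$, so Theorem 3.1 bounds it without reference to $K$. We apply the chain rule only to the small remainder.

### 3.3 Lower Bounds

Fix a nonincreasing sequence $\lambda_j\to0$ with $\lambda_1>0$, and define $\Psi$ from it by (2). Take $H=\ell_2$ and $L_\phi=a=b=1$, and let $\mathcal W$ be either $\mathcal W_{2,\infty}$ or $\mathcal W_{2,2}$. Let $R^*_\alpha$ be the supremum of $R_\alpha$ over all activations and all samples with $\lambda_j(\hat C)\le\lambda_j$ for every $j$. Theorem 3.2 gives
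$$R^*_\alpha\lesssim U_\alpha:=\theta_\alpha\big(\sqrt{\Psi/N}+\sqrt{\lambda_1/n}\big).$$

**Theorem 3.3.** Let $K\ge2$ and $\alpha\in\{\rm mc,mt\}$.

(i) Suppose $\lambda_j\le A\lambda_{2j}$ for all $j$. Put $K'=\min\{K,N/\ell\}$ and $j_0=\lfloor\ln_+(K'/\ell)\rfloor$. Then, for all $K$, $n$ and $T$,
$$R^*_\alpha\asymp_AU_\alpha,\qquad\Psi\asymp_AK'\sum_{1\le j\le N/K'}\lambda_{j_0+j}.$$

(ii) Suppose $d$ eigenvalues equal $\lambda$ and the others vanish. If $d\ge2\ln(e\min\{K,N\})$, then $R^*_\alpha\asymp U_\alpha$ and $\Psi\asymp\lambda\min\{N,Kd\}$.

(iii) For the same spectrum with any $d\ge3$, if $\ell^2\le K\le\sqrt N$, then $R^*_\alpha\asymp_dU_\alpha$ and $\Psi\asymp_d\lambda(K\ln K)^{1-2/d}\ell^{2/d}$.

(iv) For every spectrum, $R^*_\alpha\gtrsim\ell^{-3/2}U_\alpha$.

For $K\le N/\ell$, part (i) says that the leading $\ln(K/\ell)$ eigenvalues drop out of the trace and only the next $N/K$ count. Part (ii) shows that (1) cannot be improved for whitened data with $2\ln(eK)\le d\le N/K$. The following table gives orders of magnitude for $\ell^2\le K\le\sqrt N$.

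| Spectrum | $K\,\mathrm{tr}(\hat C)$ | $\Psi$ (attained) |
|---|---|---|
| $d\ge3$ unit eigenvalues, $d$ fixed | $K$ | $(K\ln K)^{1-2/d}\ell^{2/d}$ |
| $\lambda_j=j^{-\nu}$, $\nu>1$ | $K$ | $K(\ln K)^{1-\nu}$ |
| $\lambda_j=j^{-\nu}$, $0<\nu<1$ | $KN^{1-\nu}$ | $K^\nu N^{1-\nu}$ |

## 4 Conclusion

We have replaced the product of width and trace in the complexity of a shared hidden layer by the spectral functional $\Psi$. The result holds for arbitrary Lipschitz activations and index sets. It gives the exact worst-case order for polynomially decaying spectra in both learning settings.

For general spectra a logarithmic gap remains between our upper and lower bounds. We have also not determined the exact order for $\mathcal W_{2,1}$, nor optimized the constants.

## A Appendix

Write $\theta=\theta_I$, $\sigma_j=\sqrt{\lambda_j}$ and
$$d(r)=|\{j:\sigma_j\ge r\}|,\qquad M(r)=\min\{N,K\ln D(r),\ell D(r)\}.$$
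Since $M$ is nonincreasing and $M(\sigma_1/e)\ge1$,
$$r^2M(r)\le2\Psi\quad\text{for all }r>0,\qquad\lambda_1\lesssim\Psi.\tag{4}$$

Let $G(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$ denote Gaussian width. We use three standard facts [2, 17].

- Rademacher averages are at most $\sqrt{\pi/2}$ times the corresponding Gaussian averages.
- A $1$-Lipschitz map does not increase $G$ (Sudakov–Fernique).
- The expected maximum of $m$ functions of a standard Gaussian vector, each $L$-Lipschitz, exceeds their largest mean by at most $L\sqrt{2\ln m}$.

### A.1 Linear Classes

*Proof of Theorem 3.1.* Use a singular value decomposition $\psi_i=\sum_ks_ku_{ki}f_k$, with $s_k>0$ and orthonormal systems $(u_k)$ and $(f_k)$. Put $p_k=\min\{s_k,\Delta\}$ and $P_{ik}=p_ku_{ki}$. Then $P$ has operator norm at most $\Delta$, and $\|P\|_{2,2}^2\le\sum_i\|\psi_i\|^2$.

For $z\in Z$ set $\xi_k=(s_k/p_k)\Xi f_k$. Then $z_i=\sum_kP_{ik}\xi_k$, and
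$$\sum_k\|\xi_k\|^2\le\sum_k\Big(1+\frac{s_k^2}{\Delta^2}\Big)\|\Xi f_k\|^2\le1+\frac{\|z\|^2}{\Delta^2}\le2.$$
Let $g$ be standard Gaussian on the span of the $\xi_k$, and put $\eta_k=\langle g,\xi_k\rangle$, so that $\mathbb E\|\eta\|\le\sqrt2$. For $\omega\in\{\pm1\}^T$ put $\gamma_i^\omega=\sum_{t:i\in I_t}\omega_t\gamma_{ti}$. As in the proof of the little Grothendieck inequality,
$$\sum_t\Big\|\sum_{i\in I_t}\gamma_{ti}z_i\Big\|=\sqrt{\frac\pi2}\;\mathbb E_g\sum_t\Big|\sum_{i\in I_t}\gamma_{ti}(P\eta)_i\Big|\le\sqrt\pi\,\max_\omega\|P^\top\gamma^\omega\|.$$
The right side does not depend on $z$. The coordinates of $\gamma^\omega$ are independent with variances at most $\theta^2$. Hence $\|P^\top\gamma^\omega\|$ has mean at most $\theta\|P\|_{2,2}$ and is $\theta\Delta$-Lipschitz in $\gamma$. Maximizing over the $2^T$ sign vectors adds at most $\theta\Delta\sqrt{2T\ln2}$. ∎

### A.2 Lipschitz Images of Small Radius

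**Theorem A.1** (Maurer [11])**.** Let $Y$ be a finite subset of a Euclidean space, let $y_0\in Y$, and let $\mathcal F$ be a class of $L$-Lipschitz maps $Y\to\mathbb R^m$. Then
$$G(\mathcal F(Y))\le c_1LG(Y)+c_2\,\mathrm{diam}(Y)\,Q+G(\mathcal F(y_0)),$$
where $c_1,c_2$ are universal and
$$Q=\sup_{y\ne y'}\frac{\mathbb E\sup_{f\in\mathcal F}\langle\gamma,f(y)-f(y')\rangle}{\|y-y'\|}.$$

Following [13], apply this to the maps $z\mapsto(\langle v_t,z_i\rangle)_{t,\,i\in I_t}$ with $\|v_t\|\le1$. They are $\theta$-Lipschitz. Also $Q\le\theta\sqrt T$, because $\mathbb E\sum_t\|\sum_{i\in I_t}\gamma_{ti}z_i\|\le\theta\sqrt T\|z\|$. So if $0\in Z$,
$$\mathcal R(Z)\lesssim\theta\Big(G(Z)+\sqrt T\sup_{z\in Z}\|z\|\Big).\tag{5}$$

In this subsection and the next we replace $H$ by the span of the sample, which we may assume nonzero. Let $(e_j)$ be an eigenbasis of $\hat C$, and let $\mathcal B=\{W:\|W\|_{2,2}\le1\}$.

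**Lemma A.2.** Let $\zeta:\mathcal B\to(H')^N$ satisfy $\zeta(0)=0$, $\|\zeta(W)\|\le\rho$ and
$$\|\zeta(W)-\zeta(W')\|\le\|(W-W')\hat C^{1/2}\|_{2,2}.$$
Put $\Psi_\rho=\int_0^\rho\min\{N,K\ln D(r)\}\,r\,dr$. Then
$$\mathcal R(\zeta(\mathcal B))\lesssim\theta\big(\sqrt{\Psi_\rho}+\sqrt T\rho\big).$$

*Proof.* Define $\delta$ by $K\ln D(\delta)=N$. If $\delta\ge\rho$, then $\Psi_\rho=N\rho^2/2$ and (3) suffices.

Assume $\delta<\rho$. Then $\Psi_\rho=K\int_0^\rho\ln D(\max\{r,\delta\})\,r\,dr$, and therefore
$$N\delta^2\le2\Psi_\rho,\qquad K\rho^2\ln D(\rho)\le2\Psi_\rho,\qquad K\sum_{3\delta<\sigma_j\le3\rho}\lambda_j\le18\Psi_\rho.\tag{6}$$
For the last inequality, note that each such $j$ contributes at least $\ln3>1$ to the logarithm when $r\le\sigma_j/3$.

Let $\Pi$ project onto the directions with $\sigma_j>3\delta$. Then $\|\zeta(W)-\zeta(W\Pi)\|\le3\delta$. By (3) and (6), these differences obey the required bound. By (5), it remains to show that $Z=\{\zeta(W\Pi):W\in\mathcal B\}$ has $G(Z)\lesssim\sqrt{\Psi_\rho}$.

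Let $\Pi_1$ project onto the directions with $\sigma_j>3\rho$. Its rank is at most $\ln D(\rho)$. The ellipsoid $\{W\Pi_1\hat C^{1/2}:W\in\mathcal B\}$ has these $\sigma_j$ as semi-axes, each repeated $K$ times. By comparison of volumes it is covered by at most
$$\prod_{\sigma_j>3\rho}(\sigma_j/\rho)^K\le D(\rho)^K$$
balls of radius $3\rho$. This cover divides $\mathcal B$, and hence $Z$, into pieces. By Sudakov–Fernique, each piece of $Z$ has Gaussian width at most
$$3\rho\sqrt{K\ln D(\rho)}+\Big(K\sum_{3\delta<\sigma_j\le3\rho}\lambda_j\Big)^{1/2}.$$
Since $Z$ lies in the ball of radius $\rho$, taking the union adds at most $\rho\sqrt{2K\ln D(\rho)}$. Now use (6). ∎

### A.3 Nonlinear Compositions

*Proof of Theorem 3.2.* All three classes lie in $b\mathcal B$. By rescaling we may take $L_\phi=a=b=1$. With $z(W)=(\phi(Wx_i))_i$, we must show
$$\mathcal R(z(\mathcal B))\lesssim\theta\sqrt N\big(\sqrt\Psi+\sqrt T\sigma_1\big).\tag{7}$$

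*Choosing the scale.* Define $r_1$ by $D(r_1)=e$, so that $\sigma_1/e\le r_1<\sigma_1$. Let $\rho$ be the largest $r\le r_1$ with
$$\ell D(r)\ge\min\{N,K\ln D(r)\}.$$
Since $x/\ln x$ increases for $x\ge e$, this inequality holds for all $r\le\rho$. Hence $\Psi_\rho\le\Psi$.

Put $r_0=e^3\rho$. If $r_0>\sigma_1$, Lemma A.2 applies to $z/(e^3\sqrt N)$ and gives (7). So assume $r_0\le\sigma_1$. Then $\rho<\sigma_1/e\le r_1$ and $M=\ell D$ on $[\rho,r_1]$. Together with (4) at $r=\rho$ and $r=\sigma_1/e$, this gives
$$\lambda_1+\rho^2D(\rho)+\int_\rho^{r_1}D(r)\,r\,dr\lesssim\Psi/\ell.\tag{8}$$

*Smoothing the inputs.* Let $d=d(r_0)\ge1$ and $x_{ij}=\langle x_i,e_j\rangle$. Let $\kappa_i$ be the smallest number in $\{1,2,4,\dots\}$ with
$$\kappa_i^2\ge\sum_{j\le\min\{2,d\}}\frac{x_{ij}^2}{\lambda_j}+\frac1d\sum_{j\le d}\frac{x_{ij}^2}{\lambda_j}.\tag{9}$$
The right side has average at most $3$ over $i$, so $\sum_i\kappa_i^2\le13N$. In particular the $\kappa_i$ take $O(\ell)$ distinct values.

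Put $\beta_j=\exp(-r_0^2/(2\lambda_j))$. With independent standard normal variables $g_j$, define
$$X_i=\sum_{j\le d}\Big(\beta_jx_{ij}+\kappa_i\sigma_j\sqrt{1-\beta_j^2}\;g_j\Big)e_j,\qquad\tilde z_i(W)=\mathbb E\,\phi(WX_i).$$
For $j\le d$ we have $(1-\beta_j)^2\lambda_j\le(1-\beta_j^2)\lambda_j\le r_0^2$. For $j>d$ we have $\lambda_j<r_0^2$. The following two operators are diagonal in the eigenbasis, so
$$\frac1N\sum_i\mathbb E\,(X_i-x_i)\otimes(X_i-x_i)\preceq14r_0^2\,\mathrm{Id},\qquad\frac1N\sum_i\mathbb E\,X_i\otimes X_i\preceq13\,\hat C.\tag{10}$$

*Bounding the remainder.* By Jensen's inequality and (10), the map $(z-\tilde z)/\sqrt N$ has norm at most $\sqrt{14}\,e^3\rho$ on $\mathcal B$. It vanishes at zero and is $(1+\sqrt{13})$-Lipschitz for the metric of Lemma A.2. After division by a universal constant, that lemma shows that $z-\tilde z$ obeys (7). It remains to treat $\tilde z$, which by (10) satisfies $\|\tilde z(W)\|^2\le13N\lambda_1$.

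*Linearizing the smoothed part.* Let $h_{\mathbf m}$, $\mathbf m\in\mathbb N_0^d$, be the orthonormal Hermite polynomials on $\mathbb R^d$. For each value $\kappa$ taken by the $\kappa_i$, expand
$$F_\kappa(u):=\phi\Big(\kappa\sum_{j\le d}\sigma_ju_jWe_j\Big)=\sum_{\mathbf m}F_{\kappa,\mathbf m}\,h_{\mathbf m}(u)$$
in the Gaussian $L^2$-space with values in $H'$. Parseval's identity and the Lipschitz property give
$$\sum_{\mathbf m}\|F_{\kappa,\mathbf m}\|^2\le\kappa^2\lambda_1,\qquad\sum_{\mathbf m}m_j\|F_{\kappa,\mathbf m}\|^2=\mathbb E\|\partial_jF_\kappa(g)\|^2\le\kappa^2\lambda_j\|We_j\|^2.$$
With $\mu_{\mathbf m}=1/\lambda_1+\sum_jm_j/\lambda_j$, it follows that $\sum_{\mathbf m}\mu_{\mathbf m}\|F_{\kappa,\mathbf m}\|^2\le2\kappa^2$. Let $\Xi$ be the operator with columns $\sqrt{\mu_{\mathbf m}}\,F_{\kappa,\mathbf m}/\kappa$, indexed by the pairs $(\kappa,\mathbf m)$. Then $\|\Xi\|_{2,2}^2\lesssim\ell$.

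Put $u_i=(x_{ij}/(\kappa_i\sigma_j))_{j\le d}$ and $\beta^{\mathbf m}=\prod_j\beta_j^{m_j}$. By Mehler's formula,
$$\tilde z_i(W)=\sum_{\mathbf m}\beta^{\mathbf m}F_{\kappa_i,\mathbf m}\,h_{\mathbf m}(u_i)=\Xi\psi_i,\qquad\psi_i(\kappa,\mathbf m)=\mathbf 1_{\{\kappa=\kappa_i\}}\frac{\kappa_i\,\beta^{\mathbf m}h_{\mathbf m}(u_i)}{\sqrt{\mu_{\mathbf m}}}.$$
The vectors $\psi_i$ do not depend on $W$.

*Bounding the features.* We use $1/\mu=\int_0^\infty e^{-s\mu}ds$, shift the variable by $r_0^2\le\lambda_1$, and obtain
$$\frac{\|\psi_i\|^2}{\kappa_i^2}\le e\int_{r_0^2}^\infty e^{-s/\lambda_1}k_s(u_i)\,ds,\qquad k_s(u)=\sum_{\mathbf m}e^{-s\sum_jm_j/\lambda_j}h_{\mathbf m}(u)^2.$$
This is the diagonal of the Mehler kernel:
$$k_s(u)=\prod_{j\le d}\big(1-e^{-2s/\lambda_j}\big)^{-1/2}\exp\Big(\frac{u_j^2}{1+e^{s/\lambda_j}}\Big).$$
For $v>0$ we have $(1-e^{-2v})^{-1/2}\le\max\{1,v^{-1/2}\}\exp(e^{-v})$. For $v\le1$ this follows from $1-e^{-2v}\ge(1-e^{-2})v$. For $v\ge1$ it follows from $-\frac12\ln(1-x^2)\le x$ on $[0,1/e]$.

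By (9), the first two coordinates of $u_i$ have squares summing to at most $1$, and $\|u_i\|^2\le d$. Therefore
$$k_{r^2}(u_i)\le D(r)\exp\big(3+2d\,e^{-r^2/\lambda_3}\big),$$
where the term involving $\lambda_3$ is absent if $d\le2$. That term is at most $1$ for $r\ge\sqrt d\,\sigma_3$, so
$$\frac{\|\psi_i\|^2}{\kappa_i^2}\lesssim\int_{r_0}^\infty e^{-r^2/\lambda_1}D(r)\,r\,dr+\mathbf 1_{\{d\ge3\}}\,e^{2d}\int_{r_0}^{\sqrt d\,\sigma_3}D(r)\,r\,dr.$$
Since $D\le e$ beyond $r_1$, the first integral is $\lesssim\Psi/\ell$ by (8).

On the range of the second integral, the first three factors of $D$ give $D(r)\le D(r_0)(\sqrt d\,r_0/r)^3$. The second term is thus at most
$$e^{2d}d^{3/2}r_0^2D(r_0)\le e^{3d}r_0^2D(r_0)\le r_0^2D(\rho)\lesssim\Psi/\ell.$$
Here we used $\rho=e^{-3}r_0$ and then (8).

We conclude that $\sum_i\|\psi_i\|^2\lesssim N\Psi/\ell$. Move a factor of order $\sqrt\ell$ from $\Xi$ to the $\psi_i$. Theorem 3.1 then shows that $\tilde z$ obeys (7), and subadditivity of $\mathcal R$ completes the proof. ∎

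### A.4 Lower Bounds

Let $\Lambda=\mathrm{diag}(\lambda_j)$. Let $\Omega$ be the supremum of
$$\mathbb E\sup_{\|W\|_{2,\infty}\le K^{-1/2}}\sum_{i\le N}\epsilon_i\phi(Wx_i)$$
over $1$-Lipschitz $\phi:\mathbb R^K\to\mathbb R$ with $\phi(0)=0$ and over samples with $\sum_ix_i\otimes x_i\preceq\Lambda$.

Multiplying all inputs by $s$ and replacing $\phi$ by $s\phi(\cdot/s)$ multiplies this average by $s$. In the same way, constant factors in the row norms or in the Lipschitz constant change it only by constant factors. We claim that
$$R_\alpha^*\gtrsim\theta_\alpha\big(\Omega/\sqrt N+\sqrt{\lambda_1/n}\big),\qquad\Omega^2\lesssim\Psi.\tag{11}$$

For the first term, scale the inputs by $\sqrt N$ and take $H'=\mathbb R$ with all output weights equal to $1$. This settles the multi-task case. In the multi-category case the coefficients $\sum_t\epsilon_{ti}$ are independent and symmetric. Their mean absolute value is at least $\sqrt{T/2}$ by Khintchine's inequality, so Jensen's inequality supplies the factor $\theta_{\rm mc}$.

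For the second term, take all $x_i=\sigma_1e_1$, all rows of $W$ equal to $e_1/\sqrt K$, and $\phi=\|\cdot\|$. Then optimize the signs of the output weights. Finally, $\Omega^2\lesssim\Psi$ follows from Theorem 3.2 with $T=1$ and from (4).

**Lemma A.3.** Let $k=\lfloor K/2\rfloor$, and let $B,S$ be positive integers.

(a) If $0<r\le\sigma_1$, $B\le D(r)$, $BS\le k\ln(e\sigma_1/r)$ and $B\,65^{S-1}\le N$, then $\Omega^2\gtrsim BSr^2$.

(b) If $d,q$ are positive integers with $B\le e^d$, $BS\le k$ and $qB\,65^{S-1}\le N$, then $\Omega^2\gtrsim BS\sum_{j=1}^q\lambda_{d+j}$.

*Proof.* In (a) put $d=\min\{d(r),B,k\}$ and $\eta=r/\sigma_1$. In (b) we may decrease $d$ so that $d\le B$, and assume that the sum is positive. We then put $r=\sigma_d$ and $\eta=1$. In both cases
$$d\le\min\{B,k\},\qquad B\le\prod_{j\le d}\frac{e\sigma_j}{r},\qquad BS\le k\ln(e/\eta).$$
When $d=k$ in (a), the middle inequality follows from $e^{k-1}(e/\eta)\ge k\ln(e/\eta)$.

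We shall use the fact that a ball of radius $s\sqrt m/100$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}\,s/100)^m\le(s/(8e))^m$.

*Addresses.* Draw $2B$ independent uniform points from
$$[\sigma_1,2\sigma_1]\times\prod_{2\le j\le d}[-\sigma_j,\sigma_j].$$
A given pair is within distance $r\sqrt d/100$ with probability at most $1/(8B)$. So with probability at least $3/4$ there are at most $B$ such pairs.

Divide the $j$-th coordinates by $\sigma_j$. The resulting $2B\times d$ matrix has a bounded first column and otherwise independent, bounded, centred entries. With probability at least $1/2$ its operator norm is $\lesssim\sqrt B+\sqrt d\lesssim\sqrt B$ [17, Theorem 4.4.5]. Deleting one point from each close pair, we obtain $u_1,\dots,u_B$ with
$$\|u_p-u_{p'}\|\ge r\sqrt d/100\quad(p\ne p'),\qquad\sum_pu_p\otimes u_p\preceq cB\Lambda.$$

*Codewords.* By the same volume estimate, the cube $k^{-1/2}[1,2]^k$ contains at least $(e/\eta)^k\ge2^{BS}$ points at mutual distance at least $\eta/100$. Assign a different one, $w(\varsigma)$, to each sign array $\varsigma=(\varsigma_{p,s})$ with $p\le B$ and $s\in\mathbb Z/S\mathbb Z$.

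*The sample.* In (a) put
$$J=\{1\},\qquad\omega_1=t_1=1,\qquad x^{1,p}=u_p/r.$$
In (b) let $J=\{j:d<j\le d+q,\ \lambda_j>0\}$, $\tau=\sum_{j\in J}\lambda_j$ and $\omega_j=\sigma_j/\sqrt\tau$. Let $t_j$ be the largest integer power of $8$ not exceeding $\lambda_j/\sqrt\tau$, and put
$$x^{j,p}=t_j\,(u_p/r+e_j/\omega_j).$$
The sample contains $64^s$ copies of $8^{-s}x^{j,p}$ for each $j\in J$, $p\le B$ and $0\le s<S$. These are at most $|J|B\,65^{S-1}\le N$ points. The remaining inputs are zero.

In (a) we have $\sum_ix_i\otimes x_i\preceq cBSr^{-2}\Lambda$. In (b) we have $\sum_ix_i\otimes x_i\preceq c'BS\Lambda$, because $\sum_jt_j^2\le r^2$ and $t_j^2/\omega_j^2\le\lambda_j$.

*The weights.* Let $W$ have two blocks of $k$ rows, with a zero row added if $K$ is odd. The rows of the first block $W'$ run cyclically through $e_1/\sqrt k,\dots,e_d/\sqrt k$. Each occurs at least $k/(2d)$ times, so the vectors $y_p=W'u_p/r$ have mutual distances $\gtrsim1$.

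Given sign arrays $\varsigma^j$ for $j\in J$, the second block is
$$x\mapsto\sum_{j\in J}\omega_j\langle x,e_j\rangle\,w(\varsigma^j).$$
All rows have norm at most $2/\sqrt k$, and
$$Wx^{j,p}=t_j\big(y_p,\ \xi_p\,w(\varsigma^j)\big).$$
Here $\xi_p=\langle u_p,e_1\rangle/r$ in (a) and $\xi_p=1$ in (b). In both cases $\xi_p\in[1/\eta,2/\eta]$.

*The activation.* Put $\phi(0)=0$ and, for all $m\in\mathbb Z$, $p$ and $\varsigma$,
$$\phi\Big(8^m\big(y_p,\ \xi_pw(\varsigma)\big)\Big)=8^m\,\varsigma_{p,\;m\bmod S}.$$
The second block of such a point has norm in $[8^m/\eta,\,4\cdot8^m/\eta]$. The point is therefore at distance at least $8^m/2$ from the origin and from all points with smaller $m$. Two points with the same $m$ are at distance $\gtrsim8^m$: in the first block if their indices $p$ differ, and in the second block otherwise. So $\phi$ has a universal Lipschitz constant, and it extends to $\mathbb R^K$ by McShane's theorem.

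For fixed $j$, the $S$ scales $8^{-s}t_j$ have distinct exponents modulo $S$. We can thus choose the arrays $\varsigma^j$ so that, on every group of copies, the sign of $\phi$ agrees with the sum of the Rademacher variables. By Khintchine's inequality the resulting average is at least $BS\sum_jt_j/\sqrt2$. In (b) we have $\sum_jt_j\ge\sqrt\tau/8$. Rescaling the sample so that $\sum_ix_i\otimes x_i\preceq\Lambda$ proves both claims. ∎

Part (a) with $B=S=1$ and $r=\sigma_1$ gives $\Omega^2\gtrsim\lambda_1$.

*Proof of Theorem 3.3.* By (11), it suffices in (i)–(iii) to show $\Psi\lesssim\Sigma\lesssim\Omega^2$, where $\Sigma$ is the stated expression for $\Psi$.

**(i)** Constants in this part may depend on $A$. Put $q=\lfloor N/K'\rfloor$, and note that $q\ge\lfloor\ell\rfloor\ge j_0+1$.

*Upper estimate.* With $d=d(r)$ we have $r>\sigma_{d+1}$, so
$$\ln D(r)\le\frac{\ln A}2\sum_{j\le d}\Big\lceil\log_2\frac{d+1}j\Big\rceil\le c_A\,d(r)$$
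for some $c_A\ge1$. Let $j_1=\lceil(j_0+1)/(2c_A)\rceil\le q$. Since $j_0+j\lesssim\max\{j,j_1\}$, the hypothesis on the spectrum gives
$$K'\sum_{j\le q}\min\{\lambda_j,\lambda_{j_1}\}\lesssim\Sigma.\tag{12}$$
Split the integral (2) into three ranges.

- The range $r\le\sigma_q$ contributes at most $N\lambda_q$, which is $\lesssim\Sigma$ by (12).
- Consider $\sigma_q<r\le\sigma_{j_1}$. If $K'=K$, use $M(r)\le c_AK\,d(r)$ and (12). If $K'=N/\ell$, then $q\le\ell\lesssim j_1$, and the contribution is at most $N\lambda_{j_1}\lesssim N\lambda_q$.
- The range $\sigma_{j_1}<r\le\sigma_1$ is empty unless $j_0\ge1$. On it $d(r)\le j_1-1$, so $\ell D(r)\le\ell e^{(j_0+1)/2}\lesssim K'e^{-j_0/2}$. The ratio $\lambda_1/\lambda_{j_0+1}$ is at most polynomial in $j_0+1$. The contribution is therefore $\lesssim K'\lambda_{j_0+1}\le\Sigma$.

*Lower estimate.* Apply Lemma A.3(b) with $S=1$, $B=\max\{1,\lfloor K'/2\rfloor\}$ and $d=d_0:=\lceil\ln(eK')\rceil$. This gives
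$$\Omega^2\gtrsim K'\sum_{j\le q}\lambda_{d_0+j}.\tag{13}$$
Fix a large universal constant $c_0$. If $K'\le c_0$ or $K'\ge\ell^2$, then $d_0\lesssim j_0+1$, and (13) suffices.

Otherwise apply the lemma a second time, with $(j_0+1,d_0)$ in place of $(d,q)$ and with
$$S=\lfloor\min\{K',\ell\}/10\rfloor,\qquad B=\max\{1,\lfloor K'/\ell\rfloor\}.$$
Here $BS\asymp K'$, $BS\le k$ and $B\le e^{j_0+1}$. Since $\ell^2>K'>c_0$, the number $N$ is large, and
$$d_0B\,65^{S-1}\le\lceil\ln(e\ell^2)\rceil\,\ell\,(eN)^{0.42}\le N.$$
Hence
$$\Omega^2\gtrsim K'\sum_{j\le d_0}\lambda_{j_0+1+j}\gtrsim K'\sum_{j\le d_0}\lambda_{j_0+j}.$$
This covers the first $d_0$ terms of $\Sigma$, and (13) covers the others.

**(ii)** The bound $\Psi\le\lambda\min\{N,Kd\}$ is immediate from (2). For the lower estimate use Lemma A.3(b) with $\lfloor d/2\rfloor$ in place of $d$, and with $S=1$, $B=\min\{k,N\}$ and $q=\min\{\lfloor d/2\rfloor,\lfloor N/B\rfloor\}$.

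**(iii)** Put $m=K\ln K$ and $r^2=\lambda(\ell/m)^{2/d}$. Then $D(r)=m/\ell$ and $\Sigma=mr^2$. As $D(s)=(\sigma_1/s)^d$ for $s\le\sigma_1$ and $d\ge3$,
$$\Psi\le K\int_0^r\ln D(s)\,s\,ds+\ell\int_r^{\sigma_1}D(s)\,s\,ds\lesssim_dmr^2.$$
Let $S=\lceil\ell/20\rceil$ and $B=\lfloor m/(10d\ell)\rfloor$. If $B=0$, then $K\lesssim_d1$ and $\Omega^2\gtrsim\lambda$ suffices. Otherwise $BS\asymp_dm$ and $B\le D(r)$. From $K\ge\ell^2$ we get $\ln(\sigma_1/r)\ge(\ln K)/(2d)$, so $BS\le m/(10d)\le k\ln(e\sigma_1/r)$. From $K\le\sqrt N$ we get $B\,65^{S-1}\le\sqrt N(eN)^{0.21}/30\le N$. Lemma A.3(a) now gives $\Omega^2\gtrsim_dmr^2$.

**(iv)** The range $r\le\sigma_1/\sqrt N$ contributes at most $\lambda_1\lesssim\Omega^2$ to (2). For $\sigma_1/\sqrt N<r\le\sigma_1$ we have $\ln D(r)\le\ell\,d(r)$.

If $d(r)\ge2\ell$, the spectrum dominates one with $d(r)$ eigenvalues equal to $r^2$. The proof of (ii) then gives $\Omega^2\gtrsim r^2M(r)/\ell$. If $d(r)<2\ell$, Lemma A.3(a) with $S=1$ and $B=\lfloor\min\{k,N,D(r)\}\rfloor$ gives $\Omega^2\gtrsim r^2M(r)/\ell^2$.

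Integrating against $dr/r$ yields $\Psi\lesssim\ell^3\Omega^2$, and (11) completes the proof. ∎

## References

[1] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

[4] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

[5] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

[6] M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457, 2017.

[7] J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26, 2020.

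[8] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[9] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR* 5, 2004.

[10] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

[11] A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[13] A. Maurer and M. Pontil. Bounds for vector-valued function estimation. arXiv:1606.01487, 2016.

[14] M. Schliserman and T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. Preprint, 2024.

[15] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

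[16] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
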